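# Control over Bursty Fog Endpoints: How Far the Independent-Outage Bounds Can Be Tightened

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how far the cost bounds of Inaltekin, Gorlatova and Chiang for a controller hosted on a bursty fog endpoint can be improved. The endpoint is a positively correlated Markov chain that stays ON with probability $p$ and OFF with probability $q$, and no control is applied while it is OFF. Their bounds place the optimum quadratic cost between those of endpoints with independent outages and reliabilities $p$ and $1-q$. For an endpoint in steady state, we consider the smallest reliability $r^\star$ that can replace $p$ for all fully observed linear plants, of any order. Without latency, we prove that $r^\star<p$ and $\beta\le r^\star/(1-r^\star)\le(1+\rho)^2\beta$, where $\rho=p+q-1$ and $\beta$ is the availability times the mean up-time. As $q\to1$, the exact asymptotic value is given by the water-filling capacity of a Gaussian channel. Below $r^\star$, the bound fails by arbitrarily large factors. In particular, bursty outages can be arbitrarily cheaper than independent ones with the same availability. With partial observations and no latency, $p$ cannot be lowered. With full observations and round-trip delay $M$, the correlation $\rho$ is replaced by $\rho^M$.

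## I. Introduction

Fog computing allows a controller to run on an inexpensive node near the plant. Such a node may sleep, run out of harvested energy or be occupied by other tenants, so its outages come in bursts. A designer would like to rate it by one reliability figure that applies to whichever control application it hosts.

Inaltekin, Gorlatova and Chiang [1] provide a rating of this kind. In their model, the endpoint stays ON with probability $p$ and OFF with probability $q$, where $p>1-q$. Let $J(p,q)$ be the optimum linear-quadratic cost, and let $J(r)$ be the optimum cost when slots are ON independently with probability $r$. Their bounds give

$$J(p)\le J(p,q)\le J(1-q). \tag{1}$$

The two reliabilities can be far apart. For a node with mean up-time 10 slots and mean down-time 9990 slots, they are $0.9$ and about $0.0001$.

One might expect that the availability $\alpha$, the fraction of ON slots, can replace $p$ in (1), because bursts only seem to do harm. One might instead expect $p$ to be optimal. For $r<p$, a long run of $n$ ON slots has probability $\alpha p^{n-1}>r^n$, so no coupling keeps the independent endpoint ON whenever the bursty one is. With full state information, both guesses are wrong.

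We take the endpoint to be in steady state and allow plants of any order and horizon, time-varying as in [1]. Put $\rho=p+q-1$ and $\beta=\alpha/(1-p)$. Our contributions are the following, where the first three assume full state information and no latency.

- The smallest reliability $r^\star$ that can replace $p$ satisfies $\alpha<r^\star<p$, and its odds lie between $\beta$ and $(1+\rho)^2\beta$. For the node above, $0.9$ can be replaced by $0.035$ but not by $0.0099$.
- As $q\to1$, uniformly in $p$, the odds of $r^\star$ are asymptotic to $e^{2C}-1$. Here $C$ is the capacity of the Gaussian channel with filter $1-\rho z$ and signal-to-noise ratio $\beta$.
- For every $r<r^\star$, the ratio $J(r)/J(p,q)$ is unbounded over plants. This remains true for the average cost of stable time-invariant multi-input plants.
- With partial observations and no latency, $p$ is optimal in (1). With full observations and delay $M$, the best reliabilities on both sides of (1) converge to $\alpha$ geometrically in $M$.

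Section II reviews earlier work, and Section III states the problem. Sections IV and V treat endpoints without and with latency. Section VI gives numerical examples, and Section VII lists what remains open.

## II. Related Work

Optimal control under independent losses is developed in [2], [3]. Independent losses act like additive noise whose variance is proportional to the signal power [4]–[6]. We use this idea in (8) below.

For Markov losses, the optimum cost of a given plant follows from the coupled Riccati recursions for jump systems [7], [8]. Control and filtering under such losses are studied in [9]–[11], and [11] compares Bernoulli-based and Markov-based designs numerically. The paper [12] gives frequency-domain stability conditions under correlated uncertainty, and [13] shows that the mean age of information does not determine control cost. These works analyze a given plant. Our question is which inequalities between the Markov and independent optimum costs hold for all plants at once. The closest result we know is (1), from [1, Theorems 2, 4 and 6].

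We also borrow water-filling [14], the standard tensor-power device for amplifying a gap, and additive secret sharing. The main new step is to split the Markov cost into a mean part and a fluctuation part, and to compare the latter with the noise penalty of an independent endpoint.

## III. Bursty Fog Endpoints

### A. System Model

A *plant* consists of a horizon $N$, a known initial state $x_0$, dynamics

$$x_{k+1}=A_kx_k+B_ku_k+w_k,\qquad k=0,\dots,N-1,$$

and a cost $\mathsf E\big[\sum_{k<N}\ell_k(x_k,u_k)+x_N^\top Q_Nx_N\big]$. The disturbances are independent, with zero mean and finite covariance. The quadratic forms $\ell_k$ and $Q_N$ are positive semidefinite, and $\ell_k(0,\cdot)$ is positive definite. In [1], $\ell_k=x^\top Q_kx+u^\top R_ku$. Our bounds allow cross terms as well, and our counterexamples do not need them.

The endpoint state $\tau_k\in\{0,1\}$ is a stationary Markov chain, independent of the disturbances, with

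$$\Pr\{\tau_{k+1}=1\mid\tau_k=1\}=p,\qquad \Pr\{\tau_{k+1}=0\mid\tau_k=0\}=q.$$

The controller knows $\tau_k$ when it chooses $u_k$, and $u_k=0$ if $\tau_k=0$. Until Section IV-B it also knows $x_k$. Throughout, $0<p,q<1$ and $p>1-q$. Define

$$\rho=p+q-1,\qquad \alpha=\frac{1-q}{2-p-q},\qquad \beta=\frac{\alpha}{1-p},\qquad \gamma(r)=\frac r{1-r}.$$

We write $\gamma$ for $\gamma(r)$ when $r$ is clear. The chain is reversible, and

$$1-q=\alpha(1-\rho),\quad 1-p=(1-\alpha)(1-\rho),\quad \nu\triangleq\alpha(1-p)=(1-\alpha)(1-q). \tag{2}$$

### B. Cost Comparison Problem

The costs $J(p,q)$ and $J(r)$ are averaged over the stationary law of $\tau_0$. The bounds in [1] are conditional on $\tau_0$. They imply (1) because $1-q\le\alpha\le p$ and starting ON is no worse than starting OFF. Some assumption on $\tau_0$ is needed: given $\tau_0=1$, a plant whose only useful input is $u_1$ sees reliability exactly $p$.

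**Definition 1.** A reliability $r\in(0,1)$ is *valid* if $J(r)\le J(p,q)$ for every plant. The infimum of the valid reliabilities is $r^\star=r^\star(p,q)$.

Since $J(r)$ is continuous and nonincreasing, $r$ is valid exactly when $r\ge r^\star$.

**Definition 2.** A *task* is the problem of minimizing $\mathsf E\|y+Gu\|^2$, where $u$ stacks causal inputs that vanish in OFF slots.

Adding $\varepsilon\|u\|^2$ turns a task into a plant of the form in [1]. Take $x_0=y$, $A_k=I$, $w_k=0$, $\ell_k=\varepsilon|u|^2$ and $Q_N=I$, and let $B_k$ be the block columns of $G$. As $\varepsilon\downarrow0$, the optimum cost converges to the value of the task. Counterexamples may therefore be given as tasks.

To avoid boundary terms, set $A_k=0$ and $B_k=0$ for $k\ge N$, $\ell_N=x^\top Q_Nx+|u|^2$, and $\ell_k=|u|^2$ for $k>N$. The disturbance-free costs-to-go from ON and OFF are quadratic forms that vanish for $k>N$ and satisfy

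$$P_k^1(x)=\min_u\big\{\ell_k(x,u)+\big(pP^1_{k+1}+(1-p)P^0_{k+1}\big)(A_kx+B_ku)\big\}, \tag{3}$$

$$P_k^0(x)=\ell_k(x,0)+\big((1-q)P^1_{k+1}+qP^0_{k+1}\big)(A_kx). \tag{4}$$

With $\bar P_k=\alpha P_k^1+(1-\alpha)P_k^0$, dynamic programming gives

$$J(p,q)=\bar P_0(x_0)+\sum_{k<N}\mathsf E\,\bar P_{k+1}(w_k). \tag{5}$$

Knowing the endpoint states before time 0 does not lower this value. Backward induction gives $P_k^1\le P_k^0$, and so

$$(1-q)P_k^1+qP_k^0=(1-\rho)\bar P_k+\rho P_k^0\ge\bar P_k. \tag{6}$$

Let $K_k$ be the analogue of $\bar P_k$ for the independent endpoint, and let $V_k$ be its optimum gain. Put $\Gamma_k(u)=\ell_k(0,u)+K_{k+1}(B_ku)$. Completing the square gives

$$\ell_k(x,u)+K_{k+1}(A_kx+B_ku)=K_k(x)+\Gamma_k(u+V_kx)-(1-r)\Gamma_k(V_kx). \tag{7}$$

Since $\min_u\{\Gamma_k(u+a)+\Gamma_k(u)/\gamma\}=(1-r)\Gamma_k(a)$, it follows that

$$K_k(x)=\min_v\sum_{i\ge k}\big[\ell_i(x_i,v_i)+\Gamma_i(v_i)/\gamma\big]. \tag{8}$$

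The minimum is over deterministic inputs to the disturbance-free plant started from $x_k=x$.

## IV. Cost Comparison With Perfect Match

As in [1], *perfect match* means that there is no latency.

### A. Fully Observed State Information

By (8), independent outages amount to a penalty on a deterministic input. We first find a corresponding penalty for bursty outages. For a deterministic sequence $m$ with $m_k=0$ for $k\ge N$, define

$$\xi_0=0,\qquad \eta_k=A_k\xi_k+B_km_k,\qquad \xi_{k+1}=\rho\eta_k,$$

with $\eta_k=0$ for $k<0$. Put

$$\mathcal E=\sum_k\Gamma_k(m_k),\qquad \mathcal N=\sum_k\Big[\frac{\ell_k(\xi_k,m_k)}{1-\rho}+\big(pP^1_{k+1}+qP^0_{k+1}\big)(\eta_k)\Big].$$

**Lemma 1.** *Suppose that $\mathcal E/\gamma\le\mathcal N/\beta$ for every $m$ and every plant satisfying*

$$K_j\le\bar P_j\quad\text{for all }j\ge1. \tag{9}$$

*Then $r$ is valid.*

*Proof.* By (5), it suffices to prove $K_0\le\bar P_0$ for every plant. We use induction on the horizon. The case $N=0$ is trivial, and the induction hypothesis gives (9).

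Remove the disturbances and take an optimum policy on the Markov endpoint. Put $m_k=\mathsf Eu_k$, $\mu_k=\mathsf Ex_k$ and $\sigma_k=(\tau_k-\alpha)/\alpha$. Because $u_k$ vanishes in OFF slots,

$$\mathsf E[u_k\mid\tau_k]=m_k+\sigma_km_k.$$

Reversibility gives $\mathsf E[\sigma_k\mid\tau_{k+1}]=\rho\sigma_{k+1}$. The Markov property and induction on $k$ then give $\mathsf E[x_k\mid\tau_k]=\mu_k+\sigma_k\xi_k$.

Let $e_k=x_k-\mathsf E[x_k\mid\tau_k]$ and $v_k=u_k-\mathsf E[u_k\mid\tau_k]$. Since $\mathsf E\sigma_k^2=1/(\beta(1-\rho))$, orthogonality yields

$$\mathsf E\ell_k(x_k,u_k)=\ell_k(\mu_k,m_k)+\frac{\ell_k(\xi_k,m_k)}{\beta(1-\rho)}+\mathsf E\ell_k(e_k,v_k). \tag{10}$$

The residuals satisfy $e_0=0$ and

$$e_{k+1}=A_ke_k+B_kv_k+(\sigma_k-\rho\sigma_{k+1})\eta_k.$$

The vector $A_ke_k+B_kv_k$ has mean zero given $(\tau_k,\tau_{k+1})$. By reversibility and (2),

$$\mathsf E\big[(\sigma_k-\rho\sigma_{k+1})^2P_{k+1}^{\tau_{k+1}}\big]=\frac{\alpha p(1-p)P^1_{k+1}+(1-\alpha)q(1-q)P^0_{k+1}}{\alpha^2}=\frac{pP^1_{k+1}+qP^0_{k+1}}\beta.$$

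The input $v_k$ vanishes in OFF slots, so (3) and (4) imply

$$\mathsf E\ell_k(e_k,v_k)+\mathsf EP_{k+1}^{\tau_{k+1}}(e_{k+1})\ge\mathsf EP_k^{\tau_k}(e_k)+\frac{(pP^1_{k+1}+qP^0_{k+1})(\eta_k)}\beta.$$

Sum over $k$ and use (10), the hypothesis and (8), in that order:

$$\bar P_0(x_0)\ge\sum_k\ell_k(\mu_k,m_k)+\frac{\mathcal N}\beta\ge\sum_k\ell_k(\mu_k,m_k)+\frac{\mathcal E}\gamma\ge K_0(x_0).\qquad\blacksquare$$

**Theorem 1.** *With full state information and perfect match, $r^\star<p$ and*

$$\beta\le\frac{r^\star}{1-r^\star}\le(1+\rho)^2\beta. \tag{11}$$

*Proof.* For the lower bound, take the two-slot task

$$(u_0-u_1)^2+(\delta u_0-1/\delta)^2. \tag{12}$$

The best choice in slot 1, if it is ON, is $u_1=u_0$. Optimizing $u_0$ gives the value $\delta^{-2}-\alpha/(1-p+\delta^2)$ on the Markov endpoint and $\delta^{-2}-r/(1-r+\delta^2)$ on the independent one. If $\gamma(r)<\beta$, the first is smaller for small $\delta$.

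For the upper bound, assume (9). By (4) and (6),

$$P_k^0(x)\ge\ell_k(x,0)+K_{k+1}(A_kx). \tag{13}$$

The left side of (7) is a squared seminorm of $(x,u)$. Apply $\|a-\rho b\|^2\le(1+\rho)(\|a\|^2+\rho\|b\|^2)$ to

$$(0,m_k)=(\xi_k,m_k)-\rho(\eta_{k-1},0).$$

With (9) and (13), this gives

$$\Gamma_k(m_k)\le(1+\rho)\big[\ell_k(\xi_k,m_k)+\bar P_{k+1}(\eta_k)+\rho P_k^0(\eta_{k-1})\big].$$

Now $\alpha\le(1+\rho)p$, and $(1+\rho)q=1-\alpha+\rho+\alpha\rho^2$. Hence $\bar P_k+\rho P_k^0\le(1+\rho)(pP_k^1+qP_k^0)$. Summing over $k$ gives $\mathcal E\le(1+\rho)^2\mathcal N$, and Lemma 1 applies with $\gamma=(1+\rho)^2\beta$.

The inequality $r^\star<p$ is proved in Appendix A. $\blacksquare$

Since $\beta=\gamma(\alpha)/(1-\rho)$, we have $r^\star>\alpha$. The task (12) explains why. An action that needs a follow-up is safer on a bursty endpoint, because an ON slot predicts another one.

The odds used in (1) exceed $\beta$ by the factor $p/\alpha$. The bound of [1] is therefore nearly optimal when $\alpha$ is close to 1. For small $\alpha$, its odds can be divided by at least $p/(4\alpha)$.

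The next theorem closes the gap in (11) when outages are long. Write $\langle f\rangle=\frac1{2\pi}\int_{-\pi}^\pi f(\omega)\,d\omega$, and define

$$W_\rho(\beta)=\sup_X\ \exp\Big\langle\log\big(1+\beta|1-\rho e^{i\omega}|^2X(\omega)\big)\Big\rangle-1.$$

The supremum is over continuous even $X\ge0$ with $\langle X\rangle=1$. Thus $\frac12\log(1+W_\rho(\beta))$ is the capacity of the channel with filter $1-\rho z$, unit white Gaussian noise and input power $\beta$ [14].

**Theorem 2.** *With full state information and perfect match,*

$$\lim_{q\to1}\ \sup_{1-q<p<1}\left|\frac{\gamma(r^\star(p,q))}{W_\rho(\beta)}-1\right|=0.$$

*In this limit, $\gamma(r^\star)\sim(1+\rho)^2\beta$ if $\beta\to0$, and $\gamma(r^\star)\sim\beta$ if $\beta\to\infty$.*

*Proof.* See Appendix B. $\blacksquare$

Both constants in (11) are best possible for every fixed $\rho$. The upper one is approached as $\alpha\to0$, by Theorem 2. The lower one is approached as $\alpha\to1$, since then $p/\alpha\to1$.

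We next show that allowing a constant factor in (1) does not extend the range of usable reliabilities.

**Theorem 3.** *Assume full state information and perfect match, and let $\Lambda>1$.*

*(a) If $r<r^\star$, some plant without cross terms has $J(r)>\Lambda J(p,q)>0$. If $\gamma(r)<\beta$, and in particular if $r=\alpha$, a time-varying single-input plant suffices.*

*(b) If $r\le1-q$, every plant has $J(p,q)\le J(r)$. If $r>1-q$, some scalar plant has $J(p,q)>\Lambda J(r)>0$.*

*(c) The ratios in (a) and (b) also exceed $\Lambda$ for the long-run average costs of suitable stable time-invariant multi-input plants.*

*Proof.* (a) Since $r$ is not valid, (5) gives a plant, a time $k$ and a state $x$ with $K_k(x)>\bar P_k(x)$. The disturbance-free problem from $(k,x)$ is a task whose independent value exceeds its Markov value. The Markov value is positive, because $y\ne0$ and all slots may be OFF.

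We can compose any two tasks $(y,G)$ and $(y',G')$. Run the first, and let $\zeta=y+Gu$. Then run one copy of the second for each coordinate of $\zeta$, with $D$ idle slots before each copy, and charge only

$$\sum_i\|\zeta_iy'+G'u^{(i)}\|^2.$$

This is again a task. The optimum cost of copy $i$ is $\zeta_i^2$ times a number in $[0,\|y'\|^2]$ that depends only on the endpoint state at the start of that copy. Given the history of the first task, the ON probability at that time is within $\rho^D$ of its stationary value. As $D\to\infty$, the composed value therefore tends to the product of the two values, on either endpoint. Repeated composition makes the ratio exceed $\Lambda$. Starting from (12) keeps a single input.

(b) The first statement is the bound of [1]. With cross terms, it follows for $r=1-q$ from (3), (4) and backward induction on $(1-q)P_k^1+qP_k^0\le K_k$. For the second, the task $(1+u_0+\dots+u_{N-1})^2$ has values $(1-\alpha)q^{N-1}$ and $(1-r)^N$.

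(c) Take one of the disturbance-free plants just constructed. Form states $x^0,\dots,x^N$ and inputs $u^0,\dots,u^{N-1}$ with

$$x^0_{k+1}=\epsilon_kx_0,\qquad x^{j+1}_{k+1}=A_jx^j_k+B_ju^j_k,$$

where the $\epsilon_k$ are independent random signs. Charge $\sum_{j<N}\ell_j(x^j,u^j)+(x^N)^\top Q_Nx^N$ in every slot. This plant is time-invariant and its state matrix is nilpotent. Each slot launches a separately controlled copy of the original plant, so the optimum average cost equals the original optimum cost. $\blacksquare$

### B. Partially Observed State Information

In the partially observed model of [1], the controller receives a linear measurement $z_k$ of the state in ON slots only. Here the improvement disappears.

**Theorem 4.** *With partial state information and perfect match, for every $r<p$ some plant with Gaussian disturbances has $J(r)>J(p,q)$.*

*Proof.* Choose $n$ with $\alpha p^{n-1}>r^n$. Take $N=n+1$, $x_0=0$ and $A_k=I$. The only disturbance is $w_0=(\theta,\zeta_1,\dots,\zeta_{n-1})$, whose entries are independent Gaussians with variances $1,s,\dots,s$. The measurements are

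$$z_j=\zeta_j\quad(1\le j<n),\qquad z_n=\theta+\zeta_1+\dots+\zeta_{n-1}.$$

Only $u_n$ affects the state, and the cost is $(\theta+u_n)^2+\varepsilon\sum_ku_k^2$.

If slots $1,\dots,n$ are all ON, the controller learns $\theta$ and can cancel it. Otherwise, either it cannot act or the conditional variance of $\theta$ is at least $s/(1+s)$. As $s\to\infty$ and $\varepsilon\to0$, we get $J(p,q)\to1-\alpha p^{n-1}$ and $J(r)\to1-r^n$. $\blacksquare$

## V. Cost Comparison With Imperfect Match

Consider the model of [1, Section VI] with round-trip delay $M\ge1$ and backward delay $M_B$. Inputs arrive only at times $M,2M,\dots$. The input $u_{jM}$ uses states and inputs up to time $(j-1)M$, and it vanishes unless $\tau_{jM-M_B}=1$. Put

$$p_M=\alpha+(1-\alpha)\rho^M,\qquad q_M=1-\alpha+\alpha\rho^M.$$

**Theorem 5.** *Assume full state information, and let both endpoints have delay $M$. Then $J(r)\le J(p,q)$ for every plant if and only if $r\ge r^\star(p_M,q_M)$, where*

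$$\frac{\gamma(\alpha)}{1-\rho^M}\le\gamma\big(r^\star(p_M,q_M)\big)\le\frac{(1+\rho^M)^2\,\gamma(\alpha)}{1-\rho^M}.$$

*Moreover, $J(p,q)\le J(r)$ for every plant if and only if $r\le\alpha(1-\rho^M)$.*

*Proof.* The chain $\tau_{jM-M_B}$ is stationary with parameters $(p_M,q_M)$. Let $\hat x_j=\mathsf E[x_{jM}\mid x_{(j-1)M},u_{(j-1)M}]$. The error $x_{jM}-\hat x_j$ is a linear function of the preceding $M$ disturbances. It is therefore independent of the information used for $u_{jM}$.

It follows that the expected cost of the block starting at $jM$ is a positive semidefinite form in $(\hat x_j,u_{jM})$, plus a constant that does not depend on the endpoint. Also, $\hat x_j$ obeys linear dynamics driven by these independent errors. Up to a common additive constant, we have a plant with perfect match, possibly with cross terms. Definition 1 and Theorem 3(b) give sufficiency, and Theorem 1 gives the displayed bounds.

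For necessity, take the tasks of Theorem 3 for $(p_M,q_M)$ and place their slots at times $M,2M,\dots$. They have no disturbances, so delaying the state information changes nothing. $\blacksquare$

## VI. Numerical Examples

Table I evaluates Theorem 1, with intervals rounded outward.

**Table I.** Reliability that can be used in the lower cost bound.

| Mean up-time | Mean down-time | Availability $\alpha$ | Value in [1] | Range of $r^\star$ |
|---|---|---|---|---|
| 100 | 2 | 0.980 | 0.99 | [0.9899, 0.99) |
| 10 | 90 | 0.1 | 0.9 | [0.5, 0.782] |
| 10 | 990 | 0.01 | 0.9 | [0.090, 0.266] |
| 10 | 9990 | 0.001 | 0.9 | [0.0099, 0.035] |

The first row represents a server with brief interruptions, where little improvement is possible. The others represent duty-cycled nodes. The lower bound of [1] does not depend on their down-time, whereas $r^\star$ tends to zero as the down-time grows.

## VII. Conclusions, Future Work and Discussions

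With full state information and no latency, the most that a stationary bursty endpoint can be worth is governed by its availability times its mean up-time. This product fixes the odds of the best independent benchmark within a factor of four, and water-filling gives their exact asymptotics for long outages. With partial information, the benchmark of [1] cannot be improved.

We have not found $r^\star$ exactly for fixed $q<1$. The examples with large cost ratios in Theorem 3(a) have large order, and the best ratio at a fixed order is open. Negative correlation, and partial observations combined with latency, are not treated.

## Appendix A: Proof That $r^\star<p$

Let $r\le p$, assume (9), and put $c=(1-p)/(1-r)\le1$. We verify the hypothesis of Lemma 1 for $r$ close to $p$.

By (7), the costs-to-go of the independent endpoint from ON and OFF are

$$K_j^1(x)=K_j(x)-(1-r)\Gamma_j(V_jx),\qquad K_j^0(x)=K_j(x)+r\Gamma_j(V_jx).$$

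Inequality (13) says that $P_j^0\ge K_j^0$. If $pP^1_{j+1}+(1-p)P^0_{j+1}\ge cK_{j+1}$, then (3) gives $P_j^1\ge cK_j^1$. In turn,

$$pP_j^1+(1-p)P_j^0\ge c\big(rK_j^1+(1-r)K_j^0\big)=cK_j.$$

Backward induction thus gives $P_j^1\ge cK_j^1$ for all $j$. From (4), (6) and (9), we also have

$$(P_j^0-K_j)(x)\ge r\Gamma_j(V_jx)+\rho\,(P^0_{j+1}-K_{j+1})(A_jx). \tag{14}$$

Give input sequences the norm $|v|^2=\sum_i\Gamma_i(v_i)$, so that $\mathcal E=|m|^2$. For $j\ge1$, define

$$a^j_i=V_iA_{i-1}\cdots A_{i-j+1}\,\eta_{i-j},$$

where the matrix product is empty for $j=1$. Fix an integer $L>1/(1-p)$, and let $\mathcal K=\sum_kK_{k+1}(\eta_k)$. Iterating (14) and using $P_j^1\ge cK_j^1$ gives

$$\frac{\mathcal N}c\ge\frac{\sum_k\ell_k(\xi_k,m_k)}{1-\rho}+(1+\rho)\mathcal K+\big(qr-p(1-r)\big)|a^1|^2+qr\sum_{j=2}^L\rho^{j-1}|a^j|^2.$$

Summing (7) at the points $(\xi_k,m_k)$ gives

$$\sum_k\ell_k(\xi_k,m_k)+(1-\rho^2)\mathcal K=|m+\rho a^1|^2-(1-r)\rho^2|a^1|^2.$$

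Hence $\mathcal N\ge c\,\mathcal Q_r$, where

$$\mathcal Q_r=\frac{|m+\rho a^1|^2}{1-\rho}+\Big(qr-p(1-r)-\frac{(1-r)\rho^2}{1-\rho}\Big)|a^1|^2+qr\sum_{j=2}^L\rho^{j-1}|a^j|^2.$$

At $r=p$, the middle coefficient equals $\rho\alpha$. Completing the square gives

$$\mathcal Q_p=\frac\alpha p|m|^2+\frac{\rho p}{1-\rho}\Big|a^1+\frac mp\Big|^2+qp\sum_{j=2}^L\rho^{j-1}|a^j|^2. \tag{15}$$

We need one more inequality. Start from the zero state and apply only the inputs $m_k,\dots,m_{k+L-1}$, omitting negative times. Since $B_im_i=\eta_i-\rho A_i\eta_{i-1}$, the state at time $i=k+t$, for $0\le t<L$, satisfies $V_ix_i=b^t_i$. Here

$$b^0=0,\qquad b^t=\sum_{j=1}^t(a^j-\rho a^{j+1}).$$

Sum (7) along this trajectory, and then over $k\ge1-L$. The stage costs and the final cost-to-go are nonnegative, so

$$\sum_{t=0}^{L-1}\big[|m+b^t|^2-(1-r)|b^t|^2\big]\ge0. \tag{16}$$

Suppose that the hypothesis of Lemma 1 fails along a sequence $r\uparrow p$, possibly for different plants. Normalize $|m|=1$. Then $c\,\mathcal Q_r<\beta/\gamma(r)\to\alpha/p$. The coefficients of $c\,\mathcal Q_r$ converge to those of $\mathcal Q_p$ and do not depend on the plant, so

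$$|c\,\mathcal Q_r-\mathcal Q_p|\le o(1)\Big(1+\sum_{j\le L}|a^j|^2\Big).$$

Thus (15) forces $|a^1+m/p|\to0$ and $|a^j|\to0$ for $2\le j\le L$. The left side of (16) then tends to $1-(L-1)(1-p)/p<0$, a contradiction. Some $r<p$ is therefore valid. $\blacksquare$

## Appendix B: Proof of Theorem 2

We first prove a family of upper bounds and a test for lower bounds. Norms of polynomials are taken on the unit circle, with normalized measure.

**Lemma 2.** *Let $T(z)=\sum_{j=0}^LT_jz^j$ be a real polynomial with $T_0=1$. Then*

$$1+\gamma(r^\star)\le\|T\|_2^2+\beta q^{-L-1}\|(1-\rho z)T\|_\infty^2. \tag{17}$$

*Proof.* Assume (9). For a deterministic input $v$ applied from the zero state, put

$$\|v\|_c^2=\sum_i\ell_i(x_i,v_i),\qquad \|v\|_s^2=\sum_i\Gamma_i(v_i)/\gamma.$$

Let $Y_k$ be the input equal to $\rho^{k-i}m_i$ at times $i\le k$ and zero afterwards. It reaches the state $\eta_k$ at time $k+1$. Its cost through time $k$ is $c_k=\sum_{i\le k}\rho^{2(k-i)}\ell_i(\xi_i,m_i)$.

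Let $f_k$ be the continuation of $Y_k$ that starts at time $k+L+2$ and is optimal in (8). Set

$$Z_k=(Y_k+f_k,\,f_k),\qquad \|Z_k\|^2=\|Y_k+f_k\|_c^2+\|f_k\|_s^2,$$

with $Z_k=0$ for $k<0$. Apply $P_j^0(x)\ge\ell_j(x,0)+qP^0_{j+1}(A_jx)$ for $j=k+1,\dots,k+L$, and then apply (13). This gives $q^L\|Z_k\|^2\le c_k+P^0_{k+1}(\eta_k)$. Since $\sum_kc_k=\sum_k\ell_k(\xi_k,m_k)/(1-\rho^2)$, we obtain

$$\sum_k\|Z_k\|^2\le q^{-L-1}\mathcal N. \tag{18}$$

Define $(v^k,g^k)=\sum_jT_j(Z_{k+j}-\rho Z_{k+j-1})$. The input $Y_i-\rho Y_{i-1}$ is the single pulse $m_i$ at time $i$. So $v^k$ consists of the pulses $T_jm_{k+j}$ at times $k,\dots,k+L$, plus $g^k$, which is supported on later times. By (8),

$$\Big(1+\frac1\gamma\Big)\Gamma_k(m_k)\le\|v^k\|_c^2+\|g^k\|_s^2+\frac1\gamma\sum_jT_j^2\,\Gamma_{k+j}(m_{k+j}).$$

Sum over $k\ge0$. Parseval's identity and (18) give

$$\big(1+\gamma-\|T\|_2^2\big)\frac{\mathcal E}\gamma\le q^{-L-1}\|(1-\rho z)T\|_\infty^2\,\mathcal N.$$

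Lemma 1 applies when $1+\gamma$ equals the right side of (17). $\blacksquare$

**Lemma 3.** *Let $r$ be valid, and let $\Phi$ be a positive definite $N\times N$ matrix. There is a matrix $S=\operatorname{diag}(s_k)\succ0$ such that*

$$\det(I+S^{-1}\Phi)=(1+\gamma)^N,\qquad \gamma s_k\ge(1-r)^N\Phi_{kk}, \tag{19}$$

*and every causal scalar input $u$ that vanishes when the Markov endpoint is OFF satisfies*

$$\operatorname{Tr}(\Phi\operatorname{Cov}u)\ge\sum_ks_k(\mathsf Eu_k)^2. \tag{20}$$

*Proof.* Write $\Phi=G^\top G+\varepsilon I$ with $\varepsilon>0$ and $G$ invertible. Take the plant with cost $\|y+Gu\|^2+\varepsilon\|u\|^2$, and set $s_k=\Gamma_k(1)/\gamma$. These numbers do not depend on $y$.

By (8), $(1+\gamma)s_k$ is the minimum of $v^\top(\Phi+S)v$ subject to $v_k=1$ and $v_i=0$ for $i<k$. This minimum is a ratio of consecutive trailing principal minors. Multiplying over $k$ gives the determinant identity.

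After a unit input at time $k$, all later slots of the independent endpoint are OFF with probability at least $(1-r)^N$. The cost is then $\Phi_{kk}$, which proves the inequality in (19).

Finally, put $m=\mathsf Eu$ and choose $y$ with $G^\top y=-(\Phi+S)m$. By (8), $J(r)=\|y\|^2-m^\top(\Phi+S)m$. The input $u$ has expected cost $J(r)-m^\top Sm+\operatorname{Tr}(\Phi\operatorname{Cov}u)$. This is at least $J(r)$ because $r$ is valid. $\blacksquare$

We also use three properties of $W$. First, it is continuous in $(\rho,\beta)$, because $|\log(1+aX)-\log(1+a'X)|\le|a-a'|X$. Second, $W_\rho(\beta)\ge\beta$. This follows from $X=1$, convexity of $t\mapsto\log(1+e^t)$, and $\langle\log|1-\rho e^{i\omega}|\rangle=0$. Third, $\langle\log|T|^2\rangle\ge0$ and concavity of the logarithm give

$$1+W_\rho(\beta)\le\|T\|_2^2+\beta\|(1-\rho z)T\|_\infty^2. \tag{21}$$

To prove the theorem, it suffices to consider sequences with $q\to1$, $\rho\to\rho_0$ and $\beta\to\beta_0\in[0,\infty]$. Then $p\to\rho_0$. Since $\beta\le(1-q)/(1-p)^2$, the case $\beta_0>0$ forces $\rho_0=1$. From now on, $r=r^\star$.

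**Case 1: $\beta_0=\infty$.** For $0<t<1$, the polynomial $T=\sum_{j\le L}t^jz^j$ satisfies

$$\|(1-z)T\|_\infty\le\frac{2(1+t^{L+1})}{1+t},$$

and the right side can be made arbitrarily close to 1. By (17), (21) and the lower bounds $\gamma,W_\rho(\beta)\ge\beta$, both $\gamma/\beta$ and $W_\rho(\beta)/\beta$ tend to 1.

**Case 2: $\beta_0=0$.** Use $T=1$ in (21), and test functions $X$ concentrated near $\pm\pi$. This gives $W_\rho(\beta)/\beta\to(1+\rho_0)^2$. By (11), $r\to0$, and only a lower bound on $\gamma/\beta$ remains to be proved.

Fix $N\ge3$. In each ON slot $k\le N-2$, choose $u_k$ so that $u_0+\dots+u_k=(-1)^k$. If slot $N-1$ is ON, return the sum to zero. The final sum lies in $\{0,\pm1\}$, and it is nonzero only if an ON-to-OFF transition has occurred. Its variance is therefore at most $N\nu$.

For $1\le k\le N-2$, the quantity $(-1)^ku_k$ is nonnegative. It equals 2 if slots $k-1$ and $k$ are ON, and it equals 1 if $k$ is the first ON slot. Hence

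$$|\mathsf Eu_k|\ge2\alpha p+\nu q^{k-1}\ge\alpha(1+p)q^N.$$

Apply Lemma 3 with $\Phi=\mathbf 1\mathbf 1^\top+\delta I$, and let $\delta\to0$. Since $\alpha^2/\nu=\beta$,

$$\gamma/\beta\ge(1-2/N)(1-r)^Nq^{2N}(1+p)^2.$$

Take the limit along the sequence, and then let $N\to\infty$.

**Case 3: $0<\beta_0<\infty$.** Put $\chi(\omega)=|1-e^{i\omega}|^2$, and choose $\lambda$ with $\langle(\lambda-1/\chi)_+\rangle=\beta_0$. Define

$$X_0=(\lambda-1/\chi)_+/\beta_0,\qquad I_0=\langle\log(1+\beta_0\chi X_0)\rangle=\langle\log^+(\lambda\chi)\rangle.$$

The function $\psi=(e^{I_0}/\lambda)\min(\lambda,1/\chi)$ is continuous, even and strictly positive. It satisfies $\langle\log\psi\rangle=0$ and

$$\langle\psi\rangle+\beta_0\|\chi\psi\|_\infty\le\frac{e^{I_0}}\lambda\big[(\lambda-\beta_0)+\beta_0\big]=e^{I_0}.$$

Approximate $\psi$ uniformly by positive cosine polynomials. By the Fejér–Riesz theorem, each equals $|T|^2$ for a real polynomial $T$ with $T_0^2=\exp\langle\log|T|^2\rangle$. These values tend to 1, so we may rescale to $T_0=1$. Now (21) gives $1+W_1(\beta_0)=e^{I_0}$, and (17) gives $\limsup(1+\gamma)\le e^{I_0}$.

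For the reverse inequality, fix an integer $H\ge1$ and a positive cosine polynomial $X$ of degree $L$ with $\langle X\rangle=1$. Its Fourier coefficients have modulus at most 1. Extend the stationary chain to negative times. Let $d_k$ be the length of the ON run ending at slot $k$, with $d_k=0$ in OFF slots, and use the input

$$u_k=\min(d_k,H)/H.$$

Its mean is constant and at least $\alpha p^H$. Its increments are $u_k-u_{k-1}=g_k-h_k$, where

$$g_k=\mathbf 1\{1\le d_k\le H\}/H,\qquad h_k=u_{k-1}(1-\tau_k).$$

We have $\Pr\{d_k=j\}\le\nu$ for $j\ge1$, and $h_k$ is at most the indicator of an ON-to-OFF transition. Therefore

$$\mathsf Eg_k^2\le\nu/H,\qquad \mathsf Eh_k^2\le\nu,\qquad 0\le\mathsf Eh_kh_l\le\nu(1-p)\quad(k\ne l).$$

For $N>2L$, let $\Phi$ and $\mathbf X$ be the $N\times N$ circulant matrices with eigenvalues $(\chi X)(2\pi j/N)$ and $X(2\pi j/N)$. Then $u^\top\Phi u$ is the $\mathbf X$-form of the cyclic differences of $u$. These differ from $g-h$ in at most one coordinate, by at most 1. The triangle inequality gives

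$$\limsup_{N\to\infty}\frac{\operatorname{Tr}(\Phi\operatorname{Cov}u)}{N(\mathsf Eu_0)^2}\le\kappa\triangleq\frac{\Big(\sqrt{1+2L(1-p)}+\sqrt{\|X\|_\infty/H}\Big)^2}{\beta p^{2H}}. \tag{22}$$

Apply Lemma 3 to $\Phi_\delta=\Phi+\delta I$. Expansion in principal minors shows that $\log\det(I+S^{-1}\Phi_\delta)$ is a convex function of $(\log s_k)_k$. It is also invariant under cyclic shifts. If $\bar s$ is the geometric mean of the $s_k$, then (19) gives

$$N\log(1+\gamma)\ge\log\det(I+\Phi_\delta/\bar s).$$

By (20) and the arithmetic–geometric mean inequality, $\bar s\le\operatorname{Tr}(\Phi_\delta\operatorname{Cov}u)/(N(\mathsf Eu_0)^2)$. Substitute this bound, and let $\delta\to0$ and then $N\to\infty$. With (22), we obtain

$$\log(1+\gamma)\ge\langle\log(1+\chi X/\kappa)\rangle.$$

Take the limit along the sequence, in which $p\to1$. Then let $H\to\infty$, and finally let $X\to X_0$ uniformly. This yields $\liminf\log(1+\gamma)\ge I_0$, and continuity of $W$ completes the proof. $\blacksquare$
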